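# Certifiable Robustness to Symmetric Graph Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that propagate logits with personalized PageRank can be certified exactly when the attacker controls each direction of an edge separately. We ask what can be certified when the graph must stay undirected, and give two sharp answers. First, symmetry limits the attacker. If the Laplacian of the fragile edges is at most $\rho$ times that of the fixed edges, no personalized PageRank vector moves by more than $\frac{\rho}{4}\ln\nu+O(\rho)$ in total variation, where $\nu$ is the volume of the graph. This holds for every damping factor $\alpha$, the constant $1/4$ is optimal, and directed attackers obey no such bound. Second, symmetry makes certification hard, even without budgets. For $\alpha>2^{-1/4}\approx0.841$ it is NP-hard to distinguish non-robust nodes from nodes whose worst-case margin is almost the largest possible. For $\alpha<2^{-1/4}$ a linear program distinguishes them.

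## 1 Introduction

A robustness certificate is a statement about a threat model. If that model gives the attacker moves that are unavailable in practice, the certificate stays sound, but it may reject predictions that no real attack can change. It is therefore worth knowing what a convenient threat model gives away.

We study this for node classification. Bojchevski and Günnemann [3] considered models whose output is linear in personalized PageRank, including $\pi$-PPNP (a variant of [12]), label propagation and feature propagation. They showed that under local budgets the worst-case margin can be computed exactly by policy iteration. Their attacker edits *directed* edges. Each node then chooses its outgoing edges independently, which makes the problem a Markov decision process.

Many graphs are undirected, however, and citation benchmarks are normally symmetrized before use. An attacker who inserts $(i,j)$ must then also insert $(j,i)$. How much weaker is this attacker, and can an efficient certificate take advantage of it?

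We give two answers. **1. A spectral certificate:** We bound the worst-case margin in terms of one generalized eigenvalue. The logarithm of the graph's volume takes the place of the usual factor $1/(1-\alpha)$, and the bound has the optimal exponent. On some graphs it certifies an almost maximal margin while the directed certificate reports an almost minimal one. **2. A complexity threshold:** With margins normalized to $[-1,1]$, consider nodes whose true worst-case margin tends to $1$. The best margin that polynomial time can guarantee for all of them is $1-2\alpha^4$, unless $\mathrm P=\mathrm{NP}$. This is negative at the value $\alpha=0.85$ used in [3].

## 2 Related work

PageRank can be optimized in polynomial time when nodes choose their outgoing edges independently [4, 8]. This underlies [3] and its extension to unequal edit costs [17]. The hardness results we know of add a constraint, such as mutually exclusive edges [4] or a global budget [3, 10, 14]. Ours has no constraint besides symmetry and has an optimal constant gap. Avis et al. [2] study games in which a node of an undirected graph edits its own edges to raise its PageRank. They leave open the complexity of verifying equilibria in general graphs, which is a different problem from ours.

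Classical stability bounds for PageRank lose a factor $1/(1-\alpha)$ [13]. The result closest in spirit to our logarithmic bound is the polylogarithmic localization of electrical flows [16], which concerns averages over pairs of edges. Lower bounds on a Green function perturbed by a potential appear in [9].

Our proofs borrow three tools. Taking the geometric mean of two positive supersolutions is the construction behind optimal Hardy inequalities [5, 11]. The comparison of Dirichlet energy with entropy dissipation is standard for Markov chains [6]. The hardness proof starts from Label Cover [1, 7, 15] and ends with its usual randomized decoding.

## 3 Background and preliminaries

Graphs are undirected and simple, with $N$ nodes, none of them isolated. Edge weights occur only inside one proof.

**Personalized PageRank.** Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees $d_v$, and $\alpha\in(0,1)$. Set
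$$M=D-\alpha A,\qquad \Pi=(1-\alpha)(I-\alpha D^{-1}A)^{-1}=(1-\alpha)M^{-1}D .$$
Row $t$ of $\Pi$ is the personalized PageRank vector $\pi_t$. It is the law of a random walk from $t$ that stops after $k$ steps with probability $(1-\alpha)\alpha^k$. The matrix $M$ is symmetric and positive definite, and it and its principal submatrices have nonnegative inverses. The Green function $g=M^{-1}e_t$ satisfies $\pi_t(v)=(1-\alpha)d_vg_v$. Consequently
$$\sum_v d_vg_v=\frac1{1-\alpha},\qquad g_t\le\frac1{(1-\alpha)d_t},\qquad \pi_t(v)=\frac{d_v}{d_t}\pi_v(t)\le\frac{d_v}{d_t}.\tag{1}$$
For $s\in[0,1]^N$ we call $y=\Pi s$ the *score* of $s$. It solves $My=(1-\alpha)Ds$.

**Margins.** The models of [3] predict from $\Pi H$, where the logits $H$ do not depend on the perturbation. The margin of node $t$ between two classes is $m(t)=\pi_t^\top r$, where $r$ is the difference of two columns of $H$. Rescaling preserves its sign, so we assume $r\in[-1,1]^N$. With more than two classes, each competing class is treated separately.

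## 4 Robustness certificates

### 4.1 Threat model, symmetric fragile edges, thickness

We are given disjoint sets $\mathcal E_f$ (fixed) and $\mathcal F$ (fragile) of *unordered* pairs. The fixed graph $G_f=(\mathcal V,\mathcal E_f)$ has no isolated nodes. A graph is *admissible* if its edge set is $\mathcal E_f\cup\mathcal F_+$ for some $\mathcal F_+\subseteq\mathcal F$. The clean graph may be any admissible graph, so the model covers both insertion and deletion. We impose no budgets. Adding them keeps our certificates sound, and the more general problem inherits our hardness result.

**Problem 1.** *Given $\mathcal E_f$, $\mathcal F$, $r$ and a target $t$, find the minimum $m^*(t)$ of $\pi_t^\top r$ over all admissible graphs. The target is robust if $m^*(t)>0$.*

The *directed certificate* splits each fragile pair into two independent arcs and applies the algorithm of [3]. Its value is a lower bound on $m^*(t)$.

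Let $M_f$ and $M_{\mathcal F}$ be the matrices $D-\alpha A$ of the edge sets $\mathcal E_f$ and $\mathcal F$. The *thickness* of $\mathcal F$ is the least $\rho\ge0$ with
$$M_{\mathcal F}\preceq\rho\,M_f .$$
Write $L=D-A$ for the Laplacian. If $L_{\mathcal F}\preceq\rho L_f$, comparing diagonals gives $D_{\mathcal F}\preceq\rho D_f$. Since $M=\alpha L+(1-\alpha)D$, the thickness is then at most $\rho$ for all $\alpha$ simultaneously.

### 4.2 A certificate for every damping factor

Let $m_f(t)$ and $d_t^f$ be the margin and degree of $t$ in $G_f$, and put
$$\nu=2|\mathcal E_f\cup\mathcal F|,\qquad \Lambda=4e^4\nu/d_t^f,\qquad\gamma=\sqrt{1+\rho}.$$

**Proposition 1.** *If the thickness is at most $\rho$, then*
$$1+m^*(t)\ \ge\ \big(1+m_f(t)\big)^{\gamma}\,\Lambda^{-(\gamma-1)/2}.\tag{2}$$
*Moreover, the vectors $\pi_t$ of any two admissible graphs have total variation distance at most*
$$1-\Lambda^{-(\gamma-1)/2}\ \le\ \tfrac{\rho}{4}\ln\Lambda .$$

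The proofs of all propositions are in the appendix.

**Challenges and core idea.** The walk takes about $1/(1-\alpha)$ steps and can be diverted at each one, so a coupling gives only $O(\rho/(1-\alpha))$. Spectral closeness alone is also insufficient. A sparse expander approximates the complete graph after rescaling, yet their PageRank vectors differ by a constant at $\alpha=1/2$.

We instead switch the fragile edges on continuously. The rate at which a score $y_t$ falls is at most the energy of $\sqrt{gy}$ on the fragile edges, and hence at most $\rho$ times its total energy. By symmetry, the total energy is bounded by a sum that telescopes to a logarithm.

**The certificate.** Since $1\le\gamma\le1+\rho/2$, Eq. 2 shows that $t$ is robust whenever
$$\rho\ln\Lambda<4\ln\big(1+m_f(t)\big).\tag{3}$$
One generalized eigenvalue and one linear solve per class suffice to check this for all nodes. The exponent in Eq. 2 cannot be improved at any thickness.

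**Proposition 2.** *Fix $\eta\in(0,1)$ and $\rho_0>0$. For all sufficiently large $n$ and every $\rho\in[1/n,\rho_0]$, there is an instance with $\alpha=1-n^{-3}$, thickness at most $\rho$ and $\ln\nu=\sqrt n+O(\ln n)$, in which*
$$m_f(t)\ge1-\frac{10}n,\qquad 1+m^*(t)\le2\,\nu^{-(1-\eta)(\gamma-1)/2}.$$

The constant $4$ in Eq. 3 is therefore optimal for every margin $m\in(0,1)$. To see this, take $c>4\ln(1+m)$ and $\rho=c/\sqrt n$, so that $\rho\ln\Lambda\to c$. Scale the vector $1+r$ down until $m_f(t)=m$. Then $1+m^*(t)\le(1+m)e^{-(1-\eta)c/4}+o(1)$, which is below $1$ for small $\eta$ and large $n$. Letting $c\to0$ in the unscaled instance shows that the factor $1/4$ in the total variation bound is optimal too.

### 4.3 The limit of efficient certificates

Eq. 3 requires a thin fragile set. It will typically fail when only a spanning tree is fixed, as in the experiments of [3]. For general fragile sets there is a computational obstruction.

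**Proposition 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. It is NP-hard to distinguish*
$$m^*(t)\ge1-\varepsilon\qquad\text{from}\qquad m^*(t)\le1-2\alpha^4+\varepsilon .$$
*This holds even if $G_f$ is connected, $r\in\{-1,1\}^N$, and the thickness is bounded by a constant depending only on $\alpha$ and $\varepsilon$.*

**Key idea and insights.** An undirected edge into a node is also an edge out of it. A node with only a few edges toward the attacker's goal therefore transmits little once many other edges are attached to it. Such a *gate* acts like a budget. We place gates three steps from the target and use them to limit the number of labels chosen for each vertex of a Label Cover instance. The attacker's goal is reached on the fourth step.

Four steps are necessary, because the first three can be approximately optimized. Call two nodes *possible neighbors* if they form a fixed or fragile pair.

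---

**Algorithm 1: Three-step certificate**

**Require:** an instance of Problem 1 and a rational $\delta\in(0,1)$.

1. Set $\theta=\delta/6$ and $S=\{v:(1-r_v)/2\ge\delta\}$. Treat all fragile edges that meet $S$ as fixed.
2. Let $a_v$ be the resulting fixed degree of $v$, let $c_v$ be its number of neighbors in $S$, and set $k_v=\lceil\theta a_v\rceil$.
3. Set $J=\{v\notin S:c_v\ge\theta a_v\}$. Let $I$ be the set of possible neighbors of $t$ outside $S\cup J$.
4. If $t\in S\cup J$, or if $t$ has at least $\theta a_t$ possible neighbors in $J$, **abstain**.
5. Take a variable $\xi_i$ for each $i\in I$, and a variable $z_{ij}$ for each pair of possible neighbors $i\in I$, $j\in J$. If the following system is feasible, **abstain**:
$$0\le\xi_i\le1,\quad 0\le z_{ij}\le\xi_i,\quad\sum_i\xi_i=k_t,\quad\sum_jz_{ij}=k_i\xi_i,\quad\sum_iz_{ij}\le c_j/\theta .$$
6. **Return** the bound $1-2\alpha^4-4\delta$.

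---

**Proposition 4.** *Algorithm 1 runs in polynomial time. If it returns, then $m^*(t)\ge1-2\alpha^4-4\delta$. It returns whenever $m^*(t)\ge1-(1-\alpha)\alpha^3\delta^4/18^3$.*

**The threshold.** If $\alpha<2^{-1/4}$, a small $\delta$ makes the returned bound positive. Then for some $\varepsilon>0$, every node with $m^*(t)\ge1-\varepsilon$ is certified in polynomial time. If $\alpha>2^{-1/4}$ and $\mathrm P\ne\mathrm{NP}$, no sound polynomial-time certificate has this property for any $\varepsilon>0$.

## 5 Comparison with the directed certificate

The comparison is analytic; we ran no experiments. All three certificates are sound, so one can always use the largest of their bounds.

**Thin fragile sets.** Take layers $0,\dots,w^5$ of $w$ nodes each, and join consecutive layers by complete bipartite graphs. In each of these, one perfect matching is fragile and the other edges are fixed. Let $t$ lie in layer $0$ and set $\alpha=1-w^{-4}$. Let $r=1$ on layers below $w^{5/2}$ and $r=-1$ elsewhere.

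The Laplacian of a matching has norm $2$, and the nonzero Laplacian eigenvalues of $K_{w,w}$ are at least $w$. Hence $\rho\le2/(w-2)$. In $G_f$ the layer index is a reflected simple random walk. Its second moment at the stopping time is at most $w^4$, so $m_f(t)\ge1-2/w$. Proposition 1 certifies a margin of $1-O(\ln w/w)$.

A directed attacker can include only the forward arcs, creating a drift of $1/(2w-1)$. The walk length $k$ lies in $[w^{15/4},w^5)$ with probability $1-o(1)$. For such $k$, the layer index dominates a variable with mean at least $k/(2w)$ and variance at most $k$. By Chebyshev's inequality it exceeds $w^{5/2}$ with probability $1-o(1)$. The directed certificate thus reports $-1+o(1)$.

**Gates.** Fix $\alpha$. Give $t$ a set of $K^4$ fixed neighbors, each with fragile edges to the same $K$ gates. Each gate forms a fixed clique with $K$ private nodes. Set $r=-1$ on the private nodes and $r=1$ elsewhere.

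The private nodes have total degree $K^3$, so Eq. 1 gives $m^*(t)\ge1-2/K$. For large $K$, Algorithm 1 therefore returns $1-2\alpha^4-4\delta$. A directed attacker who includes only the arcs into the gates achieves $1-2\alpha^3+O(1/K)$. The directed certificate therefore does not attain the threshold of Sec. 4.3.

## 6 Conclusion

Keeping the graph undirected changes both the power of the attacker and the cost of certification. For thin fragile sets it yields a stability bound that is logarithmic in the volume, uniform in the damping factor, and sharp. For general fragile sets it rules out efficient exact certificates, with a threshold at $\alpha=2^{-1/4}$ for certifying nodes of almost maximal margin. Two questions remain open: the best efficient guarantee at intermediate margins, and the complexity of the problem for thickness between $1/\ln\nu$ and a constant.

## 7 Appendix

### 7.1 The spectral certificate

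*Proof of Proposition 1.* The case $\rho=0$ is trivial, so let $\rho>0$. Fix $\mathcal F_+\subseteq\mathcal F$ and let $M_+,D_+$ be its matrices. Restrict everything to the component of $t$ in the perturbed graph. Put $s=(1+r)/2$. By continuity we may assume that $s$ is strictly positive.

For $\tau\in[0,1]$, give the fixed edges weight $w_{ij}=1$ and the edges of $\mathcal F_+$ weight $w_{ij}=\tau$. Let $M=M_f+\tau M_+$, and let $D,g,y$ refer to this weighted graph. For $\tau>0$ the graph is connected, so $g$ and $y$ are positive.

Each edge contributes a positive semidefinite term to $M_{\mathcal F}$, so $M_+\preceq\rho M_f$. This gives
$$M_+\preceq\frac{\rho}{1+\rho\tau}M .\tag{4}$$
Differentiating $My=(1-\alpha)Ds$ in $\tau$ and multiplying by $g^\top$ yields
$$\dot y_t=(1-\alpha)g^\top D_+s-g^\top M_+y\ \ge\ -g^\top M_+y .\tag{5}$$

Set $x_i=\sqrt{g_iy_i}$. For every edge $\{i,j\}$,
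$$x_i^2+x_j^2-2\alpha x_ix_j=\big[g_iy_i+g_jy_j-\alpha(g_iy_j+g_jy_i)\big]+\alpha\big(\sqrt{g_iy_j}-\sqrt{g_jy_i}\big)^2 .\tag{6}$$
Summing over $\mathcal F_+$ gives $g^\top M_+y\le x^\top M_+x$. Together with Eqs. 4 and 5,
$$-\dot y_t\le\frac{\rho}{1+\rho\tau}\,x^\top Mx.\tag{7}$$

Next sum Eq. 6 over all edges with their weights. The brackets add up to $g^\top My=y_t$. For the squares we use
$$(\sqrt a-\sqrt b)^2\le\tfrac14(a-b)\ln(a/b),$$
which is the inequality $\tanh z\le z$ at $z=\frac14|\ln(a/b)|$. Writing $u_i=\ln(g_i/y_i)$, we get
$$
\begin{aligned}
x^\top Mx&\le y_t+\frac{\alpha}{4}\sum_{\{i,j\}}w_{ij}(g_iy_j-g_jy_i)(u_i-u_j)\\
&=y_t+\frac14\sum_iu_i\big[y_i(Mg)_i-g_i(My)_i\big]\\
&=y_t+\frac{y_t}4\sum_i\mu_i(u_t-u_i),
\end{aligned}
$$
where $\mu_i=(1-\alpha)d_ig_is_i/y_t$ is a probability vector. By Jensen's inequality, Eq. 1 and $s_iy_i\le1$,
$$\sum_i\mu_i(u_t-u_i)\le\ln\sum_i\mu_ie^{u_t-u_i}=\ln\Big(\frac{(1-\alpha)g_t}{y_t^2}\sum_id_is_iy_i\Big)\le\ln\frac{\nu}{d_t^fy_t^2}.$$

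Define $Z=\ln\big(\Lambda/(2y_t)^2\big)>0$. We have shown that $x^\top Mx\le y_tZ/4$, so Eq. 7 gives
$$\dot Z=-\frac{2\dot y_t}{y_t}\le\frac{\rho}{2(1+\rho\tau)}Z .$$
The function $Z$ is continuous at $\tau=0$, and integration gives $Z(1)\le\gamma Z(0)$. Since $2y_t$ is one plus the margin, this is Eq. 2.

For the second claim, let $\pi,\pi'$ be the PageRank vectors of $t$ in two admissible graphs. Let $X$ be a node set, with PageRank mass $p$ in $G_f$. Apply Eq. 2 with $s$ the indicator of $X$, and again with $s$ the indicator of its complement. By convexity of $p\mapsto p^\gamma$,
$$\pi(X)+\pi'(X^c)\ge\tfrac12\big[(2p)^\gamma+(2-2p)^\gamma\big]\Lambda^{-(\gamma-1)/2}\ge\Lambda^{-(\gamma-1)/2}.$$
The minimum of the left side over $X$ is one minus the total variation distance. Finally, use $1-e^{-z}\le z$ and $\gamma-1\le\rho/2$. ∎

### 7.2 Tightness of the spectral certificate

*Proof of Proposition 2.* Set $h=n^{-1/2}$, $q=e^h$, and
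$$c_k=\lceil n^3q^k\rceil,\qquad b_k=\Big\lfloor\frac{\alpha\rho(1-q^{-1/2})^2}{1+h}\,n^3q^k\Big\rfloor .$$
Since $n^3h^2\rho\ge n$, we have $b_k=(1+o(1))\,n^3q^kh^2\rho/4$. All asymptotics in this proof are uniform in $k$ and $\rho$.

Start with nodes $t=v_0,\dots,v_n$ and add the following.

- For each $k<n$, join $v_k$ to $v_{k+1}$ by $2c_k$ internally disjoint fixed paths of length two.
- Attach $n^3c_n$ leaves to $v_n$ by fixed edges.
- For each $k<n$, add $b_k$ fixed stars with $n^5$ leaves each. Join each center to $v_k$ by a fragile edge.

Let $s=1$ on $v_n$ and its leaves, let $s=0$ elsewhere, and put $r=2s-1$. Since $q^n=e^{\sqrt n}$, we have $\ln\nu=\sqrt n+O(\ln n)$.

**Thickness.** For a vector $x$, write $x_k$ for its value at $v_k$, set $x_{n+1}=0$, and let $o$ range over the star centers. An edge contributes $\alpha(x_i-x_j)^2+(1-\alpha)(x_i^2+x_j^2)$ to the quadratic form. Therefore
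$$
\begin{aligned}
x^\top M_fx&\ge\alpha n^3\sum_{k=0}^nq^k(x_k-x_{k+1})^2+n^2\sum_ox_o^2\\
&\ge\alpha n^3(1-q^{-1/2})^2\sum_{k=0}^nq^kx_k^2+n^2\sum_ox_o^2 .
\end{aligned}
$$
The second line is the triangle inequality in $\ell_2$, applied to the sequence $q^{k/2}x_k$ and its shift. On the other hand,
$$x^\top M_{\mathcal F}x\le(1+h)\sum_{k<n}b_kx_k^2+(1+1/h)\sum_ox_o^2 .$$
This is at most $\rho\,x^\top M_fx$, by the choice of $b_k$ and because $1+\sqrt n\le\rho n^2$.

**The fixed graph.** The walk moves toward $v_n$ with probability at least $1/2$ at each step, so it arrives in expected time at most $4n^2$. Hence $y_t\ge(1-4/n)y_{v_n}$. The nodes with $s=0$ in this component have total degree at most $8nc_n$, so Eq. 1 gives $y_{v_n}\ge1-8/n^2$. Thus $y_t\ge1-5/n$ and $m_f(t)\ge1-10/n$.

**The attack.** Include every fragile edge, and let $y_k$ now denote the score at $v_k$. A path midpoint has score at most $(y_k+y_{k+1})/2$. A center $o$ attached to $v_k$ satisfies $(n^5+1)y_o=\alpha y_k+\alpha^2n^5y_o$, so $y_o\le y_k/n^2$.

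For $0\le k<n$, with $c_{-1}=0$, define
$$(T\phi)_k=c_k(\phi_{k+1}-\phi_k)-c_{k-1}(\phi_k-\phi_{k-1}),\qquad b_k'=(1-n^{-2})b_k>0 .$$
The score at $v_k$ is at most the average over its neighbors, so $(Ty)_k\ge b_k'y_k$.

Let $\beta=(1-\eta/2)(\gamma-1)/2$, which satisfies $\beta(1+\beta)\le(1-\eta/2)\rho/4$. Put
$$\phi_k=q^{\beta k}+c_0(q^\beta-1)\sum_{j=k}^{n-1}c_j^{-1}.$$
Then $(T\phi)_0=0$. For $1\le k<n$ the second term of $\phi$ contributes nothing to $(T\phi)_k$, and
$$q^{-\beta k}(T\phi)_k\le(q^\beta-1)\big[n^3q^k(1-q^{-1-\beta})+1\big]=(1+o(1))\,n^3q^kh^2\beta(1+\beta)\le b_k' .$$
Thus $(T\phi)_k\le b_k'\phi_k$ for all $k<n$.

The difference $\psi=y-\phi/\phi_n$ satisfies $\psi_n\le0$ and $(T\psi)_k\ge b_k'\psi_k$. It cannot have a positive maximum, because $(T\psi)_k\le0$ at a maximum. For large $n$ we also have $\phi_0\le1+(q^\beta-1)/(1-q^{-1})\le e^{2\beta}$. Hence
$$y_0\le\phi_0/\phi_n\le e^{-\beta(\sqrt n-2)}\le\nu^{-(1-\eta)(\gamma-1)/2}.$$
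Since $1+m^*(t)\le2y_0$, the claim follows. ∎

### 7.3 Hardness of symmetric certification

We use the following form of Label Cover. It follows from the PCP theorem [1] and parallel repetition [15], applied to the 3SAT-5 instances of [7].

**Label Cover.** *An instance is a simple bipartite graph $(U,W,E)$, regular of degree $\Delta_U$ on $U$ and $\Delta_W$ on $W$, with a map $p_e:\Sigma_W\to\Sigma_U$ for each edge. A labeling $\sigma$ satisfies $e=uw$ if $p_e(\sigma(w))=\sigma(u)$. For every $\eta>0$ and $K$ there are finite alphabets for which it is NP-hard, on instances with $\Delta_U,\Delta_W\ge K$, to distinguish two cases: some labeling satisfies all edges, or none satisfies more than $\eta|E|$ edges.*

*Proof of Proposition 3.* Choose an integer $K\ge3$, then $\eta>0$, then an integer $\ell\ge1$, so that each of
$$\frac3{K(1-\alpha)},\qquad\frac{2K^6\sqrt\eta}{(1-\alpha)^3},\qquad\alpha^\ell$$
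is at most $\varepsilon/4$.

**Construction.** Create the target $t$, a node $(u,a)$ for each $u\in U$ and $a\in\Sigma_U$, and a node $(w,b)$ for each $w\in W$ and $b\in\Sigma_W$. Give each $w$ a set of $K\Delta_W$ *gates*. Each gate forms a fixed clique with $K$ private *hostile* nodes.

A *tail* is a pendant path of $\ell$ fixed edges. Attach $\lceil|U|/K\rceil$ tails to $t$, $\lceil\Delta_U/K\rceil$ to each $(u,a)$, $\Delta_W$ to each $(w,b)$, and one to each gate. The fragile edges join

- $t$ to every $(u,a)$;
- $(u,p_e(b))$ to $(w,b)$, for every $e=uw$ and every $b$;
- $(w,b)$ to every gate of $w$.

Let $s$ be the indicator of the hostile nodes and put $r=1-2s$, so that the margin is $1-2y_t$. We analyze this graph first and connect its fixed part at the end.

**Completeness.** Suppose $\sigma$ satisfies all edges. Include exactly the fragile edges whose endpoints lie among $t$, the gates, and the nodes $(u,\sigma(u))$ and $(w,\sigma(w))$. Note that $|U|\ge\Delta_W\ge K$.

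Each of the first four steps of the walk advances one layer toward the hostile nodes with probability at least $1-3/K$. A hostile node moves to another hostile node with probability $1-1/K$. For $k\ge4$, the walk is thus at a hostile node at time $k$ with probability at least $1-3k/K$. This gives $y_t\ge\alpha^4-\varepsilon/4$.

**Soundness.** Suppose no labeling satisfies more than $\eta|E|$ edges, and fix any admissible graph.

First we bound $g$. Let $v$ maximize $g$ outside $t$ and its tails. The equation $(Mg)_v=0$ gives $(1-\alpha)d_vg_v\le g_t\mathbf 1[v\sim t]$. If $g_v>0$, then $v$ is adjacent to $t$, so it has the form $(u,a)$ and $d_v\ge\Delta_U/K$. By Eq. 1, for all $(u,a)$,
$$g_{(u,a)}\le\frac{K^2}{(1-\alpha)^2|E|}.\tag{8}$$
Put $\Gamma_u=\sum_ag_{(u,a)}$. Eq. 1 also gives
$$\sum_{uw\in E}\Gamma_u=\Delta_U\sum_u\Gamma_u\le\frac K{1-\alpha}.\tag{9}$$

Next we bound what the gates can transmit. Fix $w$, and let $R$ consist of the nodes $(w,b)$, the gates of $w$, and all their tails and hostile nodes. Using principal submatrices, define
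$$z=(1-\alpha)M_R^{-1}D_Rs_R\ \ge0 .$$
Column $j$ of $M_R$ sums to at least $(1-\alpha)d_j$. Summing the equations $M_Rz=(1-\alpha)D_Rs_R$ therefore gives $\sum_{j\in R}d_jz_j\le\sum_{j\in R}d_js_j=K^3\Delta_W$. Each $(w,b)$ has degree at least $\Delta_W$, so
$$\sum_bz_{(w,b)}\le K^3.\tag{10}$$

The contribution of $R$ to $y_t$ is $(1-\alpha)g_R^\top D_Rs_R=(M_Rg_R)^\top z$. Since $Mg$ vanishes on $R$, the entry $(M_Rg_R)_j$ equals $\alpha$ times the sum of $g$ over the neighbors of $j$ outside $R$. Summing over $w$ gives
$$y_t\le\sum_{e=uw\in E}\ \sum_bg_{(u,p_e(b))}\,z_{(w,b)} .\tag{11}$$

Call $e=uw$ *heavy* if $\Gamma_u>1/(\sqrt\eta\,|E|)$. By Eq. 9 there are at most $K\sqrt\eta\,|E|/(1-\alpha)$ heavy edges. By Eqs. 8 and 10, they contribute at most $K^6\sqrt\eta/(1-\alpha)^3$ to Eq. 11.

For the remaining edges, draw labels independently: $\sigma(u)$ proportionally to $g_{(u,\cdot)}$, and $\sigma(w)$ proportionally to $z_{(w,\cdot)}$. If all weights of a vertex vanish, choose its label arbitrarily. An edge that is not heavy contributes at most
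$$\frac{K^3}{\sqrt\eta\,|E|}\Pr[\sigma\text{ satisfies }e].$$
These terms sum to at most $K^3\sqrt\eta$. Hence $y_t\le\varepsilon/4$.

**Connectivity and thickness.** Join the far ends of all tails by fixed edges to one new node with $s=0$. This makes $G_f$ connected. The walk needs at least $\ell$ steps to reach a far end, so $y_t$ changes by at most $\alpha^\ell\le\varepsilon/4$. The two cases now give $m^*(t)\le1-2\alpha^4+\varepsilon$ and $m^*(t)\ge1-\varepsilon$.

At every node, the fragile degree is at most $C$ times the fixed degree, where $C$ depends only on $K$ and the alphabets. Thus $M_{\mathcal F}\preceq2D_{\mathcal F}\preceq\frac{2C}{1-\alpha}M_f$. The construction has polynomial size. ∎

### 7.4 The three-step certificate

*Proof of Proposition 4.* The algorithm solves at most one linear program of polynomial size. Put $s=(1-r)/2$, so that the margin is $1-2y_t$. Let $P^*$ be the largest probability, over admissible graphs, that the walk from $t$ visits $S$ within three steps.

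Including an edge that meets $S$ cannot decrease the probability of hitting $S$ within $k$ steps from any node. This follows by induction on $k$, since the edge adds a term equal to $1$ to an average. Hence line 1 leaves $P^*$ unchanged. Below, $d_v$ denotes degrees in the admissible graph under consideration, so $d_v\ge a_v\ge1$.

**If the algorithm returns, then $P^*<\delta$.** Suppose that line 4 does not abstain and that some graph has hitting probability at least $\delta=6\theta$. Call $j\notin S$ *light* if $c_j\ge\theta d_j$. Every light node lies in $J$. Call $i\in I$ *useful* if it has at least $\theta d_i$ light neighbors.

The first step enters $S\cup J$ with probability less than $2\theta$. From a node of $I$ that is not useful, each of the following has probability less than $\theta$:

- moving directly to $S$;
- moving to a light node;
- moving to any other node and then to $S$.

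The first step must therefore reach a useful node with probability at least $\theta$, so there are at least $k_t$ useful nodes. Choose $k_t$ of them, and choose $k_i$ light neighbors for each. A light node $j$ is chosen at most $d_j\le c_j/\theta$ times. The indicators of these choices satisfy the system in line 5, so the algorithm abstains.

**If the algorithm abstains, then $P^*\ge\theta^3/27$.** If $t\in S\cup J$, then $P^*\ge\theta$. In the other case of line 4, include only the fragile edges from $t$ to $J$. The walk enters $J$ with probability at least $\theta/2$, and then enters $S$ with probability at least $\theta/2$.

Now suppose the system in line 5 is feasible. Independently for each $i\in I$, open $i$ with probability $\xi_i$. An open node chooses a random set of exactly $k_i$ possible neighbors in $J$, with marginals $z_{ij}/\xi_i$. Such a distribution exists because every vector with entries in $[0,1]$ and sum $k_i$ is a convex combination of indicators of $k_i$-sets. Include the edges $ti$ for open $i$ and the chosen edges $ij$, and no other fragile edges.

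Condition on $i$ being open and choosing $j$. Then
$$
\begin{aligned}
\mathbb E\,d_t&\le a_t+1+k_t\le3k_t/\theta,\\
d_i&\le a_i+1+k_i\le3k_i/\theta,\\
\mathbb E\,d_j&\le a_j+1+c_j/\theta\le3c_j/\theta .
\end{aligned}
$$
The walk follows $t,i,j$ and then enters $S$ with probability $c_j/(d_td_id_j)$. The function $1/(ab)$ is jointly convex for $a,b>0$, so Jensen's inequality gives
$$P^*\ge\sum_{i,j}z_{ij}\frac{\theta^3}{27k_tk_i}=\frac{\theta^3}{27}=\Big(\frac{\delta}{18}\Big)^3 .$$

**Margins.** If the algorithm returns, then in every admissible graph the expected value of $s$ at each time $k\le3$ is at most $2\delta$. Hence $y_t\le2\delta+\alpha^4$, and $m^*(t)\ge1-2\alpha^4-4\delta$.

If it abstains, some admissible graph has $y_t\ge(1-\alpha)\alpha^3\delta P^*$. Hence $m^*(t)\le1-2(1-\alpha)\alpha^3\delta^4/18^3$, which proves the last claim. ∎
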